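# Directional Concordance: A Competing Risks Index That Controls the Regret of Fixed-Capacity Treatment Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint concordance index was proposed for comparing competing risks models when several treatments must be planned together. We show that a model can match the true model in event-specific concordance, accuracy and joint concordance, and still deliver an arbitrarily small fraction of the attainable benefit. We introduce the directional concordance, a pairwise index that is a rescaled AUC for one event type at one horizon. We consider plans in which $L$ treatments have fixed population shares and normalized benefits that are linear in the outcome. If a model's index is within $\epsilon$ of the true model's, every such plan that it recommends loses at most $40L^3\sqrt\epsilon$ per subject. This holds for every population, bounded model and number of event types. A bound of order $\epsilon^{1/4}\sqrt{\log(1/\epsilon)}$ holds uniformly in $L$. At a fixed horizon with at least two event types, we also describe all bounded proper pairwise indices that ignore shifts and a common rescaling of the predictions. Each is governed by a seminorm, and it gives a planning guarantee exactly when that seminorm is strictly convex. None improves the exponent $1/2$.

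## I. Introduction

### A. Motivation

Ahuja and van der Schaar [1] observed that the concordance index for competing risks [2] evaluates one event type at a time, while many decisions involve several. They gave two scenarios.

1. **Multimorbid populations.** A patient at risk from several conditions cannot take every available treatment, so the treatments have to be distributed according to the whole risk profile.
2. **Critical care.** Scarce resources have to be assigned according to which event is expected and when.

Their joint concordance index rewards a model for predicting the event type and ranking the subject correctly at the same time. It leaves open whether a high score leads to good plans.

For one event type this question is well understood. The area under the ROC curve (AUC) is, up to scaling, the benefit of treating the highest-ranked subjects, averaged over all capacities. Ranking regret therefore controls decision regret; see [3], [4] for results of this kind. With several treatments, planning becomes an assignment problem. An improvement may then require a cycle of exchanges among many subjects, whereas a concordance index looks at two subjects at a time.

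Recent work addresses neighboring questions. Sverdrup et al. [5] evaluate multi-treatment rules for a specified structure of benefits and costs. Feng et al. [6] connect optimal allocation to volumes under ROC surfaces. Zilberstein et al. [7] show that a C-index near one gives no guarantee for selecting a single best candidate. Whether a concordance index is proper, that is, maximized by the true model, is studied in [8], [9]. We know of no earlier concordance index that controls all fixed-capacity multi-treatment plans without assumptions on the population.

### B. Contributions

We show that the existing metrics cannot provide such a guarantee (Proposition 1), and we construct a pairwise index that does (Theorem 1). We then determine which proper pairwise indices, among those that ignore shifts and a common rescaling, share this property at a fixed horizon (Theorem 2). We also give an estimator for censored data and a variable importance measure. Throughout, benefits are linear in the outcome, shares are fixed, and regret is additive and measured per subject.

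The index has classical ingredients: spatial signs and ranks [10], their covariance with the data [11], and the multivariate Gini mean difference [12]. Our proof uses potentials, as in Rockafellar's theorem on cyclic monotonicity [13]. It also uses a triangle argument from the recovery of locations from pairwise directions [14]. The deterministic guarantees in [14] assume that the points are far from collinear. We cannot assume this, because risk profiles driven by one dominant factor can be nearly collinear. The passage from pairs to cycles resembles the theorem of Saks and Yu [15], which is exact and requires a convex domain.

## II. Existing Metrics for Competing Risks and Their Limitations

### A. Definitions

A subject has covariates $X$, event time $T$ and event type $D\in\{1,\dots,K\}$. Fix a horizon $t$ and a probability measure $\nu$ on $[0,t]$. We encode the outcome as
$$Y(s,d)=I(T\le s,\ D=d),$$
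an element of the Hilbert space $H$ with inner product $\langle f,g\rangle=\sum_d\int f(s,d)g(s,d)\,d\nu(s)$.

- In the *fixed-horizon case*, $\nu$ is the point mass at $t$ and $H=\mathbb R^K$.
- For uniform $\nu$, the outcome records both the type and the time of an event before $t$.

The true *risk profile* $F=E[Y\mid X]$ is the vector of cumulative incidence functions. We have $\|F\|\le1$, and any two profiles are within $\sqrt2$ of each other. A *model* is a bounded $H$-valued function $M=M(X)$. A prime denotes an independent second subject, and $\Delta F=F-F'$, $\Delta M=M-M'$.

*1) Existing metrics.* The joint concordance of [1] is
$$\mathcal{JC}(t)=\Pr\big(M(t,D)>M'(t,D),\ M_c=D\ \big|\ T\le t,\ (T<T'\text{ or }D\ne D')\big),$$
where we take the predicted type $M_c$ to be the one with the largest predicted risk. Call a metric *comparison-based* if it depends on the model only through the signs of
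$$M(s,d)-M(s,d'),\qquad M(s,d)-M'(s,d'),\qquad \sum_d\big(M(s,d)-M'(s,d)\big),$$
over all times, types and pairs of subjects. This class contains joint concordance, accuracy, the event-specific and lumped concordances, and the time-dependent AUCs.

*2) Treatment plans.* A *planning problem* consists of vectors $b_1,\dots,b_L\in H$ with $\|b_l-b_{l'}\|\le1$, and shares $\pi_1,\dots,\pi_L$ that sum to one. Treatment $l$ has benefit $\langle b_l,Y\rangle$ for a subject whose untreated outcome is $Y$. For example, it may avert a given fraction of each event type, with weights that depend on time. No treatment can be one of the $L$ options.

A *plan* is a possibly randomized assignment $A$, based on $X$, with $\Pr(A=l)=\pi_l$. Its value is
$$V(A)=E\langle b_A,Y\rangle=E\langle b_A,F\rangle .$$
An *$M$-plan* is a plan that maximizes the predicted value $E\langle b_A,M\rangle$. We define
$$\mathrm{Reg}_L(M)=\sup\{V(A^*)-V(A)\},$$
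where the supremum is over all problems with at most $L$ treatments, all $M$-plans $A$, and all plans $A^*$.

### B. Limitations of the existing metrics

**Proposition 1 (Existing metrics vs. treatment plans).** *For every $\theta>0$ there are a population with two event types, a model $M$ and a fixed-horizon problem with two treatments and nonnegative benefits such that:*

1. *every comparison-based metric has the same value at $M$ as at $F$;*
2. *the $M$-plan obtains less than a fraction $\theta$ of the optimal value.*

The reason is that a plan has to compare how much two subjects differ in one risk with how much they differ in another. None of these metrics records that information. All proofs are in the Appendix.

## III. Directional Concordance Index

### A. Naive solution

One could abandon concordance and use a distance, as the Brier score does. Indeed,
$$\mathrm{Reg}_L(M)\le E\|F-aM-c\|\qquad\text{for all } a>0,\ c\in H.$$
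However, a distance also penalizes errors that change no plan. If $K=1$ and $M$ is a strictly increasing nonlinear function of $F$, every $M$-plan is optimal, yet the right side can be bounded away from zero. We want an index that extends the AUC and attains its maximum exactly when all plans are optimal.

### B. Definition

Write $\operatorname{sgn}z=z/\|z\|$, with $\operatorname{sgn}0=0$. The **directional concordance** is
$$\mathcal{DC}(M)=E\big\langle\operatorname{sgn}(M-M'),\,Y-Y'\big\rangle. \tag{1}$$
For each pair of subjects, the model names the direction in which their outcomes should differ. It is credited with the observed difference in that direction.

Every model that is independent of the outcome scores zero. By contrast, the two uninformative models in [1] have joint concordances $1/3$ and $3/8$. For one event type at a fixed horizon, with $p=\Pr(T\le t)$, we have $\mathcal{DC}=2p(1-p)(2\,\mathrm{AUC}-1)$. Replacing $M$ by $aM+c$ with $a>0$ changes neither the index nor the $M$-plans.

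Conditioning on the covariates gives the *shortfall*
$$\epsilon(M):=\mathcal{DC}(F)-\mathcal{DC}(M)=E\big[\|\Delta F\|-\langle\operatorname{sgn}\Delta M,\Delta F\rangle\big]\ge0. \tag{2}$$
Hence the index is proper.

### C. Relationship with treatment plans and interpretation

The index keeps the interpretation of the AUC as an average over capacities. For a unit vector $\xi$, consider the problem with treatments $(\xi,0)$ and shares $(p,1-p)$. Let $\mathrm{reg}(\xi,p)$ be the regret of the $M$-plan that breaks ties at random.

**Proposition 2 (Area formula).** *In the fixed-horizon case, let $\xi$ be uniform on the unit sphere of $\mathbb R^K$ and let $c_K=E|\xi_1|$. Then*
$$\epsilon(M)=\frac4{c_K}\,E_\xi\int_0^1\mathrm{reg}(\xi,p)\,dp\ \le\ 6\sqrt K\,\mathrm{Reg}_2(M).$$

Our main result is that this average over two-treatment problems controls the worst case over all problems. Let $\delta$ be the root mean square distance of $F$ from its best-fitting line. Equivalently, $\delta^2=\operatorname{tr}\Sigma-\|\Sigma\|_{\rm op}$, where $\Sigma$ is the covariance operator of $F$.

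**Theorem 1 (Directional concordance controls treatment plans).** *For every $K$, $\nu$, population and model $M$, with $\epsilon=\epsilon(M)$, the following hold for every $L$.*

*(a)* $\mathrm{Reg}_L(M)\le40L^3\sqrt\epsilon$.

*(b)* $\mathrm{Reg}_L(M)\le C\epsilon^{1/4}\sqrt{\log(4/\epsilon)}$, *where $C$ is an absolute constant.*

*(c)* $\mathrm{Reg}_L(M)\le40\sqrt\epsilon/\delta^2$ *if $\delta>0$, and* $\mathrm{Reg}_L(M)\le5\sqrt\epsilon$ *if $\delta=0$.*

The difficulty is that zero shortfall has two different meanings. If the profiles lie on a line, any increasing distortion along that line has zero shortfall. Otherwise, zero shortfall forces $M=aF+c$. Parts (a) and (b) hold uniformly through the transition between these cases.

Combining part (a) with Proposition 2 gives a statement that does not mention the index.

**Corollary (Two treatments suffice).** *In the fixed-horizon case,*
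$$\mathrm{Reg}_L(M)\le100\,L^3K^{1/4}\sqrt{\mathrm{Reg}_2(M)}.$$
*Moreover, $M$ maximizes $\mathcal{DC}$ if and only if every $M$-plan in every planning problem is optimal.*

### D. Relationship with other pairwise metrics

Consider the fixed-horizon case with $K\ge2$. A *pairwise index* has the form
$$\mathcal I(M)=E\,h(M,M';Y,Y'),$$
with $h$ bounded and measurable. We call it:

- *invariant* if $h$ is unchanged when both predictions are transformed by the same map $m\mapsto am+c$, $a>0$;
- *proper* if $\epsilon_{\mathcal I}(M):=\mathcal I(F)-\mathcal I(M)\ge0$ for all populations and models.

A seminorm $N$ is *strictly convex* if $N(z_0+z_1)<N(z_0)+N(z_1)$ for all linearly independent $z_0,z_1$.

**Theorem 2 (Which pairwise indices control plans).** *Let $\mathcal I$ be a proper invariant pairwise index at a fixed horizon, with $K\ge2$. There is a seminorm $N$ on $\mathbb R^K$ such that*
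$$\epsilon_{\mathcal I}(M)=E\big[N(\Delta F)-\langle\xi,\Delta F\rangle\big], \tag{3}$$
*where $\xi$ is a subgradient of $N$ at $\Delta M$, and $\xi=0$ when $\Delta M=0$. Moreover:*

*(a) If $N$ is strictly convex, then $\sup_L\mathrm{Reg}_L(M)\to0$ as $\epsilon_{\mathcal I}(M)\to0$, uniformly over populations and models.*

*(b) Otherwise, some population and model have $\epsilon_{\mathcal I}(M)=0$ and $\mathrm{Reg}_2(M)>0$.*

*(c) If $N$ is strictly convex, there is $c>0$ such that $\mathrm{Reg}_2(M)\ge c\sqrt{\epsilon_{\mathcal I}(M)}$ for populations and models with arbitrarily small positive shortfall.*

The Euclidean norm gives $\mathcal{DC}$. The $\ell^1$ norm gives a weighted sum of the event-specific AUCs, which falls under (b). By (c), no index in this class improves the exponent in Theorem 1(a).

### E. Estimator of directional concordance

Suppose the censoring time $C$ is independent of $(T,D)$ given $X$, and $G(s\mid X)=\Pr(C\ge s\mid X)\ge g>0$ on $[0,t]$. Given an estimate $\hat G$ and $n$ independent test subjects, put
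$$\hat Y_i(s,d)=\frac{I(T_i\le C_i,\ T_i\le s,\ D_i=d)}{\hat G(T_i\mid X_i)},$$
$$\widehat{\mathcal{DC}}(M)=\binom n2^{-1}\sum_{i<j}\big\langle\operatorname{sgn}(M(X_i)-M(X_j)),\,\hat Y_i-\hat Y_j\big\rangle.$$
The index is linear in the outcomes, so no products of censoring weights are needed.

**Proposition 3 (Properties of the estimator).** *Under these assumptions, let $M_1,\dots,M_J$ be chosen independently of the test sample. With probability at least $1-\alpha$,*
$$\max_j\big|\widehat{\mathcal{DC}}(M_j)-\mathcal{DC}(M_j)\big|\le r_n:=2\sup_{s\le t,\,x}\Big|\frac1{\hat G}-\frac1G\Big|+\frac2g\sqrt{\frac{\log(2J/\alpha)}{\lfloor n/2\rfloor}}.$$
*On this event, the model with the highest estimate has* $\mathrm{Reg}_L\le40L^3\big(\min_j\epsilon(M_j)+2r_n\big)^{1/2}$.

As with any excess risk, this estimates differences between the shortfalls of models. It does not estimate the shortfall itself.

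### F. Variable importance ranking

For a set $S$ of covariates, let $F_S=E[Y\mid X_S]$. By (2), the best index attainable from $X_S$ is $\Gamma(S)=E\|F_S-F_S'\|$.

**Proposition 4 (Importance of discarded variables).** *If $S\subset S^+$, then $\Gamma(S^+)\ge\Gamma(S)$, with equality if and only if $F_S=F_{S^+}$ almost surely. An $F_S$-plan with $L$ treatments loses at most $40L^3\sqrt{\Gamma(S^+)-\Gamma(S)}$ against any plan based on $X_{S^+}$.*

This gives a population-level guarantee for backward elimination in the style of [1], with $\Gamma$ as the criterion. Every variable that changes the risk profile has positive importance, including one that only shifts risk between event types. The accumulated drop in the index bounds the benefit that has been lost.

## IV. A Worked Example

Take two equally likely groups and two event types, with these risks at time $t$:
$$F(x_1)=(\tfrac12,\,2\kappa),\quad F(x_2)=(2\kappa,\,\kappa),\qquad M(x_1)=(0.5,\,0.4),\quad M(x_2)=(0.4,\,0.1). \tag{4}$$
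Treatment $d$ acts on event type $d$ only, with $b_d$ equal to the $d$th unit vector divided by $\sqrt2$. Each treatment goes to half of the population. Direct calculation with $\kappa=0.01$ gives the following values.

| Model | Comparison-based metrics | $\mathcal{DC}$ | Value of the plan |
|---|---|---|---|
| $F$ | reference values | 0.240 | 0.180 |
| $M$ | identical to those of $F$ | 0.081 | 0.014 |

## V. Conclusion

Comparison-based metrics, including the joint concordance, cannot distinguish the true model from one whose plans are nearly worthless. Comparing the directions of risk differences does distinguish them. For fixed shares and linear benefits, it controls every plan, with the optimal exponent for each fixed number of treatments.

We have not optimized the constants, and we report no experiments on data. The rate $\sqrt\epsilon$ holds uniformly over populations for fixed $L$, and uniformly over $L$ for a fixed population. We do not know whether it holds uniformly over both.

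## Appendix

### Proof of Proposition 1

Use (4) with $0<\kappa<1/6$. At time $s\le t$, multiply all true and predicted risks by $s/t$. The four entries have the same order, including ties, under $F$ and $M$. The two lumped risks also have the same order. Hence all comparison-based metrics agree.

Since $0.4+0.4>0.5+0.1$, the $M$-plan gives treatment 2 to $x_1$ and treatment 1 to $x_2$. Its value divided by that of the opposite plan is $4\kappa/(1/2+\kappa)$, which tends to zero with $\kappa$. ∎

### Proof of Proposition 2

Let $m=\langle\xi,M\rangle$ and $f=\langle\xi,F\rangle$. Let $R$ be the uniformly distributed rank of $m$, with ties broken at random. Then $E[2R-1\mid X]=E[\operatorname{sgn}(m-m')\mid X]$, so
$$E[\operatorname{sgn}(\Delta m)\,\Delta f]=4E[fR]-2Ef=4\int_0^1E[f\,I(R>1-p)]\,dp-2Ef.$$
Subtract this from the same identity for $M=F$, and average over $\xi$ using
$$E_\xi[\operatorname{sgn}\langle\xi,z\rangle\,\xi]=c_K\operatorname{sgn}z.$$
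This proves the equality. For a standard Gaussian vector $Z$ we have $E|Z_1|=c_KE\|Z\|\le c_K\sqrt K$. Thus $c_K\ge(2K)^{-1/2}$, which gives the inequality. ∎

### Proof of Theorem 1

**Preliminaries.** Delete treatments with zero share. Translate the $b_l$ so that $b_1=0$; this changes no regret and gives $\|b_l\|\le1$. Fix an $M$-plan $A$ and another plan $A^*$, and put $B=b_A$ and $B^*=b_{A^*}$. These have the same law, and the regret is $E\langle B^*-B,F\rangle\le1$.

By Kantorovich duality [16, Theorem 5.10], there are prices $q_l$ such that, almost surely, $A$ attains the maximum in
$$\phi(M)=\max_l\{\langle b_l,M\rangle-q_l\}. \tag{5}$$
Conversely, any assignment with this property is an $M$-plan for its own shares.

For a pair of subjects, define
$$\zeta=\|\Delta F\|-\langle\operatorname{sgn}\Delta M,\Delta F\rangle,\qquad e=\min_{\lambda\ge0}\|\Delta F-\lambda\Delta M\|.$$
Then $E\zeta=\epsilon$ and $e^2=\|\Delta F\|^2-\langle\operatorname{sgn}\Delta M,\Delta F\rangle_+^2$. It follows that
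$$e^2\le2\|\Delta F\|\,\zeta,\qquad \eta^2:=Ee^2\le3\epsilon. \tag{6}$$
By (5), $\langle\Delta B,\Delta M\rangle\ge0$. Since $\|\Delta B\|\le1$,
$$\langle\Delta B,\Delta F\rangle\ge-e. \tag{7}$$

**Lemma 1 (From pairs to cycles).** *Let $(M_i,F_i)$, $i=1,\dots,k$, satisfy*
$$\|F_j-F_i-\lambda_{ij}(M_j-M_i)\|\le\bar e$$
*for some $\lambda_{ij}=\lambda_{ji}\ge0$ and all $i,j$. Let $B_i$ be the vector of a treatment that attains (5) at $M_i$. Then for every permutation $\sigma$,*
$$\sum_i\langle B_i,F_{\sigma(i)}-F_i\rangle\le32k^2\bar e.$$

*Proof.* If all $M_i$ coincide, each term is at most $\bar e$. Otherwise, choose a pair of the $M_i$ at maximal distance $\rho$, and let $v$ be its unit direction. Number the points in increasing order of $\langle M_i,v\rangle$. By maximality, the chosen pair can be numbered $1$ and $k$.

Let $P$ be the projection orthogonal to $v$. Put $a=\lambda_{1k}$ and $\alpha_{ij}=\lambda_{ij}-a$. Summing around a triangle gives
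$$\|\alpha_{ij}(M_j-M_i)+\alpha_{jh}(M_h-M_j)-\alpha_{ih}(M_h-M_i)\|\le3\bar e. \tag{8}$$

*Step 1. For all $i,j$,*
$$|\alpha_{ij}|\,\|P(M_j-M_i)\|\le15\bar e. \tag{9}$$

Write $M_i-M_1=\theta\rho v+W$, where $\theta\in[0,1]$, $W\perp v$ and $\|W\|\le\rho$. Apply (8) to $(1,i,k)$, noting that $\alpha_{1k}=0$. Its two components give
$$|\theta\alpha_{1i}+(1-\theta)\alpha_{ik}|\,\rho\le3\bar e,\qquad|\alpha_{1i}-\alpha_{ik}|\,\|W\|\le3\bar e.$$
Hence $|\alpha_{1i}|\,\|W\|\le6\bar e$.

With $Z_i=F_i-aM_i$, this gives $\|P(Z_i-Z_1)\|\le7\bar e$, and so $\|P(Z_j-Z_i)\|\le14\bar e$. The vector $Z_j-Z_i$ is within $\bar e$ of $\alpha_{ij}(M_j-M_i)$, which proves (9).

*Step 2. If $i\le j\le h$ or $i\ge j\ge h$, then*
$$|\alpha_{ij}|\operatorname{dist}(M_j,[M_i,M_h])\le63\bar e. \tag{10}$$

Put $m=|\langle M_j-M_i,v\rangle|$ and $m'=|\langle M_h-M_i,v\rangle|$, so that $m\le m'$. Put $W=P(M_j-M_i)$ and $W'=P(M_h-M_i)$. Compare $M_j$ with $M_i$, and with the point of the segment that has the same $v$-coordinate. This shows that the distance in (10) is at most
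$$\|W\|+m\min\{1,\|W'\|/m'\},$$
where the second term is zero if $m'=0$.

If $\|W'\|\le2\|W\|$, this is at most $3\|W\|$, and (9) proves the claim. Otherwise $\|W'-W\|\ge\|W'\|/2$, and (9) gives
$$(|\alpha_{ih}|+|\alpha_{jh}|)\|W'\|\le45\bar e.$$
The $v$-component of (8) gives $|\alpha_{ij}|m\le(|\alpha_{ih}|+|\alpha_{jh}|)m'+3\bar e$. Therefore
$$|\alpha_{ij}|\,m\min\{1,\|W'\|/m'\}\le48\bar e.$$
Adding $|\alpha_{ij}|\,\|W\|\le15\bar e$ proves (10).

*Step 3. A potential for $F$.* Put $\lambda_r=\lambda_{r,r+1}$ and
$$\psi_j=\sum_{r<j}\lambda_r\big(\phi(M_{r+1})-\phi(M_r)\big).$$
We claim that
$$\psi_j-\psi_i-\langle B_i,F_j-F_i\rangle\ge-64|j-i|\,\bar e. \tag{11}$$
We prove this for $i<j$. The other case follows by reversing the order.

The function $\chi(z)=\phi(z)-\phi(M_i)-\langle B_i,z-M_i\rangle$ is convex, nonnegative and 1-Lipschitz, and it vanishes at $M_i$. Write $g_r=\chi(M_r)$ and $d_r=g_{r+1}-g_r$. All sums below are over $i\le r<j$. The left side of (11) is at least $\sum\lambda_rd_r-(j-i)\bar e$, and
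$$\sum\lambda_rd_r=ag_j+\sum(\lambda_r-a)d_r. \tag{12}$$

For $\lambda_r\ne a$, put $w_r=63\bar e/|\lambda_r-a|$. By (10) and the properties of $\chi$,
$$g_r\le\max\{g_i,g_{r+1}\}+w_r,\qquad g_{r+1}\le\max\{g_r,g_h\}+w_r\quad(h>r). \tag{13}$$
Since $g_i=0$, the first inequality gives $d_r\ge-w_r$. So each term of (12) with $\lambda_r>a$ is at least $-63\bar e$.

If $\lambda_r<a$, then $0<a-\lambda_r\le a$, and therefore
$$(\lambda_r-a)d_r\ge-63\bar e-a(d_r-w_r)_+.$$
Let $r_1<\dots<r_n$ be the indices with $\lambda_r<a$ and $d_r>w_r$, and put $r_{n+1}=j$. For each such $r$, the second inequality in (13) forces $g_h\ge g_{r+1}-w_r$ for all $h>r$. Hence
$$\sum_{s=1}^n(d_{r_s}-w_{r_s})\le\sum_{s=1}^n(g_{r_{s+1}}-g_{r_s})\le g_j.$$
The term $ag_j$ in (12) absorbs these losses. Thus $\sum\lambda_rd_r\ge-63(j-i)\bar e$, which proves (11).

Finally, sum (11) over $i$ with $j=\sigma(i)$. The potentials cancel, and $\sum_i|\sigma(i)-i|\le k^2/2$. ∎

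**Proof of part (a).** For $l\ne l'$, call the event $\{A=l,\ A^*=l'\}$ a *cell* $c$, and let $p_c$ be its probability. The two plans have the same shares, so these probabilities form a circulation on the $L$ treatments.

Repeatedly subtract a simple directed cycle, with weight equal to its smallest remaining edge weight. This writes the circulation as a sum of at most $L^2$ cycles $\gamma$. Each has length at most $L$, and their weights satisfy $\sum_{\gamma\ni c}p_\gamma=p_c$.

For each cycle, draw one subject independently from each of its cells. Under $A^*$, each of these subjects receives the treatment that the next one has under $A$. Let $E_{cc'}$ be the mean of $e^2$ for independent subjects from cells $c$ and $c'$. Apply Lemma 1 with $\bar e$ equal to the largest $e$ among the drawn subjects. Bounding this maximum by a root sum of squares gives
$$V(A^*)-V(A)\le32L^2\sum_\gamma p_\gamma\Big(\sum_{\{c,c'\}\subset\gamma}E_{cc'}\Big)^{1/2}.$$
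We have $\sum_{\gamma\ni c,c'}p_\gamma^2\le p_cp_{c'}$. The Cauchy–Schwarz inequality therefore bounds the right side by
$$32L^3\Big(\sum_{\{c,c'\}}p_cp_{c'}E_{cc'}\Big)^{1/2}\le32L^3\sqrt{\eta^2/2}\le40L^3\sqrt\epsilon.\qquad∎$$

**Lemma 2 (Profiles near a line).** *The regret is at most $5\sqrt\epsilon+9\delta\log(4/\delta)$, where the last term is zero if $\delta=0$.*

*Proof.* Let $v$ be the unit direction of the best-fitting line. Put $u=\langle F,v\rangle$, $\beta=\langle B,v\rangle$ and $\beta^*=\langle B^*,v\rangle$. Let $w\le\sqrt2$ be the distance of $F$ from the line, so that $Ew^2=\delta^2\le1$. The regret is at most $\delta+E[(\beta^*-\beta)u]$.

Since $\beta$ and $\beta^*$ have the same law,
$$
\begin{aligned}
E[(\beta^*-\beta)u]&=\iint\big[\Pr(u>r,\beta^*>c)-\Pr(u>r,\beta>c)\big]\,dr\,dc\\
&\le\iint\min\{\Pr(u>r,\beta\le c),\ \Pr(u\le r,\beta>c)\}\,dr\,dc.
\end{aligned} \tag{14}
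$$
The last integrand is supported in the rectangle spanned by the ranges of $u$ and $\beta$. Its sides are at most $\sqrt2$ and $1$.

Call a subject *near* $(r,c)$ if $|u-r|\,|\beta-c|\le2w$. For each subject, the set of such $(r,c)$ in the rectangle has area at most $8w\log(4/w)$. This function is concave and increasing on $[0,\sqrt2]$. Removing near subjects from the two probabilities therefore lowers (14) by at most $8\delta\log(4/\delta)$. Denote the remaining probabilities by $U_{r,c}$ and $W_{r,c}$.

Suppose that a first subject is counted in $U_{r,c}$ and a second in $W_{r,c'}$, with $c<c'$. Then $\Delta\beta<0<\Delta u$, and
$$\Delta u\,|\Delta\beta|\ge(u-r)(c-\beta)+(r-u')(\beta'-c')>2(w+w').$$
Since $|\Delta\beta|\le1$, it follows that $\|\Delta F\|\le\frac32\Delta u$. Also,
$$\langle\Delta B,\Delta F\rangle\le-\Delta u\,|\Delta\beta|+w+w'\le-\tfrac12\Delta u\,|\Delta\beta|.$$
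By (7), $\Delta u\,|\Delta\beta|\le2e$. By (6), $\Delta u\,(\Delta\beta)^2\le12\zeta$.

The triples $(r,c,c')$ for which a given pair is counted have measure at most $\Delta u(\Delta\beta)^2/2\le6\zeta$. Hence
$$\int\Big(\int\min\{U_{r,c},W_{r,c}\}\,dc\Big)^2dr\le2\iiint_{c<c'}U_{r,c}W_{r,c'}\,dc\,dc'\,dr\le12\epsilon.$$
The Cauchy–Schwarz inequality in $r$ bounds the remaining integral by $(12\sqrt2\,\epsilon)^{1/2}\le5\sqrt\epsilon$. Finally, $\delta\le\delta\log(4/\delta)$. ∎

**Lemma 3 (Profiles far from a line).** *If $\delta>0$ and $E[e^2\mid X]\le\delta^2/8$ almost surely, the regret is at most $9\sqrt\epsilon/\delta$.*

*Proof.* Center $F$ and $M$. Write $M=aF+Z$ with $a\in\mathbb R$ and $E\langle Z,F\rangle=0$, and put $\gamma^2=E\|Z\|^2$. We use the exterior product, with
$$\langle x\wedge y,x'\wedge y'\rangle=\langle x,x'\rangle\langle y,y'\rangle-\langle x,y'\rangle\langle y,x'\rangle .$$
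We have
$$\Delta M\wedge\Delta F=Z\wedge F+Z'\wedge F'-Q,\qquad Q=Z\wedge F'+Z'\wedge F.$$
The term $Q$ has conditional mean zero given either subject, so it is orthogonal to the other two terms. Expanding its square and using $E\langle Z,F\rangle=0$ gives
$$
\begin{aligned}
E\|\Delta M\wedge\Delta F\|^2&\ge E\|Q\|^2\\
&=2\big(\gamma^2\operatorname{tr}\Sigma-E\langle Z,\Sigma Z\rangle\big)+2\|E[Z\otimes F]\|_{\rm HS}^2\ \ge\ 2\delta^2\gamma^2 .
\end{aligned}
$$

On the other hand, $\|\Delta M\wedge\Delta F\|\le\|\Delta M\|\,e$ and $\|\Delta M\|^2\le4a^2+4\|Z\|^2+4\|Z'\|^2$. The hypothesis therefore gives
$$2\delta^2\gamma^2\le4a^2\eta^2+\delta^2\gamma^2,$$
that is, $\gamma\le2|a|\eta/\delta$.

If $a>0$, the optimality of $A$ for $M$ shows that the regret is at most $\gamma/a\le2\eta/\delta$.

For $a\le0$, we use that the regret is always at most $\sigma=(\operatorname{tr}\Sigma)^{1/2}$. If $a=0$, then $M$ is constant, so $e=\|\Delta F\|$ and $\sigma\le\eta$. If $a<0$, then $\Delta F=(\Delta Z-\Delta M)/|a|$, which implies
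$$\|\Delta F\|\le e+2\|\Delta Z\|/|a|.$$
Taking $L^2$ norms gives $\sigma\le\eta+2\gamma/|a|\le5\eta/\delta$. In every case, (6) completes the proof. ∎

**Proof of parts (b) and (c).** The case $\epsilon=0$ follows from (a), and the case $\delta=0$ of (c) is Lemma 2.

For $0<\tau\le1/4$, let $S=\{x:E[e^2\mid X=x]\le\tau^2\}$ and $p=\Pr(X\notin S)$. By (6), $p\le3\epsilon/\tau^2$. Suppose that $p\le1/2$. In the population conditioned on $S$:

- the shortfall is at most $4\epsilon$;
- $E[e^2\mid X]\le2\tau^2$;
- by (5), $A$ is an $M$-plan for its conditional shares.

We can change $A^*$ within $S$, on an event of probability at most $p$, so that it has those same shares. This change and the removal of the complement of $S$ each alter the regret by at most $p$. Let $\delta_S$ be the conditional value of $\delta$. Lemmas 2 and 3 give
$$
V(A^*)-V(A)\le2p+
\begin{cases}
18\sqrt\epsilon/\delta_S,&\delta_S\ge4\tau,\\
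10\sqrt\epsilon+36\tau\log(1/\tau),&\delta_S<4\tau.
\end{cases} \tag{15}
$$

For (b), take $\tau=\epsilon^{1/4}/\sqrt{\log(1/\epsilon)}$ when $\epsilon$ is below a suitable absolute constant. Then every term in (15) is $O(\epsilon^{1/4}\sqrt{\log(1/\epsilon)})$. For larger $\epsilon$, use that the regret is at most one and that $\epsilon\le2\sqrt2$.

For (c), take $\tau=\delta/8$. If $\epsilon\le\delta^4/768$, then $p\le\delta^2/4$. Every profile is within $\sqrt2$ of the best-fitting line for $S$, so $\delta^2\le\delta_S^2+2p$. Thus $\delta_S\ge\delta/\sqrt2\ge4\tau$, and (15) is at most
$$384\epsilon/\delta^2+26\sqrt\epsilon/\delta\le40\sqrt\epsilon/\delta^2.$$
If $\epsilon>\delta^4/768$, then $40\sqrt\epsilon/\delta^2>1$, and the bound is trivial. ∎

### Proof of Theorem 2

By invariance, the kernel depends on the predictions only through $u=\operatorname{sgn}\Delta M$. We may symmetrize it, so that $h(u;y,y')=h(-u;y',y)$. We may also subtract $h(0;y,y')$. Neither step changes the shortfall.

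Let $S(u;p,p')$ be the mean of the kernel for two subjects with profiles $p,p'$. These lie in the simplex $\{p\ge0,\ \sum_dp_d\le1\}$. The function $S$ is affine in each profile, and $S(0;\cdot,\cdot)=0$. Applying properness to populations with two groups gives
$$S(\operatorname{sgn}(p-p');p,p')=\max_uS(u;p,p'). \tag{16}$$

The kernel is bounded, so this maximum is continuous in $(p,p')$. It vanishes when $p=p'$. Approaching an interior point $p'$ along $p=p'+ru$ shows that $S(u;p',p')=0$ for every $u$. A function that is affine in each profile and vanishes on the diagonal has the form
$$S(u;p,p')=\langle\xi(u,p'),\,p-p'\rangle,\qquad\xi(u,p')=g(u)+\Omega(u)p',$$
with $\Omega(u)$ antisymmetric. The symmetry of the kernel makes $g$ and $\Omega$ odd.

For interior $p'$, (16) and homogeneity show that
$$N_{p'}(z):=\langle\xi(\operatorname{sgn}z,p'),z\rangle=\max_u\langle\xi(u,p'),z\rangle$$
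is convex and Lipschitz on $\mathbb R^K$. Its subgradients at $z$ include $\xi(\operatorname{sgn}z,p')$. We can write
$$N_{p'}(z)=\langle g(\operatorname{sgn}z),z\rangle+\langle\omega(z),p'\rangle,\qquad \omega(z)=\Omega(\operatorname{sgn}z)^\top z .$$

We claim that $\omega=0$. Take differences of $N_{p'}$ at interior points $p'$ that differ in one coordinate. This shows that $\omega$ is Lipschitz, with Jacobian $\Omega(\operatorname{sgn}z)^\top$ almost everywhere. The Jacobian is antisymmetric. Integrating along almost every line and using continuity gives
$$\langle\omega(z)-\omega(z'),z-z'\rangle=0\quad\text{for all }z,z'.$$
Since $\omega(0)=0$, it follows that $\langle\omega(z),z'\rangle=-\langle\omega(z'),z\rangle$. Hence $\omega$ is linear. It is also even, because $\Omega$ is odd. So $\omega=0$.

Thus $N=N_{p'}$ does not depend on $p'$. It is convex, even and positively homogeneous, so it is a seminorm. The subgradient property extends to boundary points $p'$ by continuity. This proves (3).

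*(a)* A strictly convex seminorm is a norm, since $K\ge2$. Let $u,z$ be unit vectors, and let $\xi$ be a subgradient at $u$. If $N(z)=\langle\xi,z\rangle$, then $N(z+u)=N(z)+N(u)$, which forces $z=u$.

By compactness, for every $\theta>0$ there is $c_\theta>0$ such that
$$N(\Delta F)-\langle\xi,\Delta F\rangle\ge c_\theta\|\Delta F\|$$
whenever $\Delta M=0$ or $\|\operatorname{sgn}\Delta F-\operatorname{sgn}\Delta M\|\ge\theta$. On these pairs, $\zeta\le2\|\Delta F\|$. On all other pairs, $\zeta\le\|\Delta F\|\theta^2/2\le\theta^2$. Therefore
$$\epsilon(M)\le\theta^2+2\epsilon_{\mathcal I}(M)/c_\theta,$$
and Theorem 1(b) applies.

*(b)* If strict convexity fails for $z_0,z_1$, then $N$ is linear on the cone that they span. Choose linearly independent $z,z'$ in the relative interior of this cone. For any subgradient $\xi$ at $z'$, the function $N-\langle\xi,\cdot\rangle$ is linear and nonnegative on the cone, and it vanishes at $z'$. So it vanishes on the whole cone.

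Take two equally likely groups whose true profiles differ by a small positive multiple of $z$, and whose predictions differ by a positive multiple of $z'$. By (3), the shortfall is zero. Choose a unit vector $b$ with $\langle b,z\rangle>0>\langle b,z'\rangle$. For treatments $(b,0)$ with equal shares, the $M$-plan treats the wrong group.

*(c)* Take three groups with profiles $p_0$, $p_0+z$, $p_0+2z$ in the simplex, where $z\ne0$. Give them probabilities $1-2r$, $r$, $r$. Let the model exchange the last two profiles. Only pairs drawn from those two groups contribute to (3), so $\epsilon_{\mathcal I}=4r^2N(z)$. For treatments $(\operatorname{sgn}z,0)$ with shares $(r,1-r)$, the regret is $r\|z\|$. Let $r\to0$. ∎

### Proof of Proposition 3

With the true $G$, we have $E[\hat Y_i\mid X_i]=F(X_i)$. The estimator is then an unbiased U-statistic, and its kernel is bounded by $\sqrt2/g$ in absolute value. Hoeffding's inequality for U-statistics [17] bounds the probability of a deviation of size $x$ by $2\exp(-\lfloor n/2\rfloor g^2x^2/4)$. Apply this to each of the $J$ models.

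Replacing $G$ by $\hat G$ changes each kernel value by at most $2\sup|1/\hat G-1/G|$. This proves the first claim. On the same event, the selected model has shortfall at most $\min_j\epsilon(M_j)+2r_n$, and Theorem 1(a) gives the second claim. ∎

### Proof of Proposition 4

Take $X_{S^+}$ as the covariates. Then $\Gamma(S^+)-\Gamma(S)=\epsilon(F_S)\ge0$, and the regret bound is Theorem 1(a).

By the conditional Jensen inequality, $E\|F_{S^+}-F_S'\|\le\Gamma(S^+)$. Hence
$$2E\|F_{S^+}-F_S'\|-\Gamma(S^+)-\Gamma(S)\le\Gamma(S^+)-\Gamma(S).$$
The left side is the energy distance between the laws of $F_{S^+}$ and $F_S$. For laws with finite first moments on a separable Hilbert space, it is nonnegative and vanishes only when the laws agree [18]. If $\Gamma(S^+)=\Gamma(S)$, the laws therefore agree, and
$$E\|F_{S^+}-F_S\|^2=E\|F_{S^+}\|^2-E\|F_S\|^2=0.$$
The converse is immediate. ∎
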